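# The Price of Determinism in Hypertableau Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the hypertableau calculus of Motik, Shearer, and Horrocks can be improved on ExpTime-complete description logics. We first present $\mathcal{ALC}$ knowledge bases with one non-Horn axiom on which, under the standard clausification, every refutation has triply exponentially many branches, whatever the blocking condition and the rule order. We then allow arbitrary polynomial-time preprocessing. A translation into nominal-free Horn clauses (with numbers in unary) can make refutations singly exponential if and only if PSpace = ExpTime. The same barrier applies to nominal-free refutations that settle all assertions about an individual and its predecessor before expanding it. Finally, we show unconditionally that the barrier disappears if either restriction on the clauses is dropped. With disjunctions, a translation gives singly exponential refutations for a suitable rule order, without any caching. With one nominal and inverse-functional roles, a translation makes every derivation deterministic and singly exponential.

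## 1. Introduction

Description logics (DLs) are the formalisms behind the ontology language OWL, and many DL reasoners decide satisfiability by trying to build a model. Two things can make this expensive. Disjunctions force the reasoner to explore many alternatives (*or-branching*), and existential quantifiers force it to create many individuals (*and-branching*).

The hypertableau calculus of Motik, Shearer, and Horrocks (2009), on which the reasoner HermiT is based, attacks both problems. It translates a knowledge base into clauses and applies a clause only when its whole antecedent has been derived. It stops expanding an individual when an earlier one has the same labels. In particular, it never branches on a Horn knowledge base.

The calculus is not worst-case optimal, however. Satisfiability is ExpTime-complete from $\mathcal{ALC}$ to $\mathcal{SHIQ}$ (Tobies, 2001), but Motik et al. (2009, Section 5.3) give a Horn knowledge base on which the calculus can create doubly exponentially many individuals. They observe that guessing labels in advance keeps the models exponential at the cost of determinism, and they describe this as a tension between the two kinds of branching. Their example leaves open how large the whole search tree can be, and whether better blocking, rule ordering, or preprocessing could remove the tension.

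In this paper, we address both questions. In Section 4 we show that, under the standard clausification, the smallest refutation of an $\mathcal{ALC}$ knowledge base can be *triply* exponential. This matches the upper bound, and it holds for every blocking condition and rule order, even with dependency-directed backtracking.

In Section 5 we prove our main result, which concerns all polynomial-time translations into nominal-free clauses with numbers in unary. Unless PSpace = ExpTime, such a translation can yield singly exponential refutations only if these add information to already expanded individuals superpolynomially often. Deterministic refutations do not do so, and neither do refutations that guess everything before expanding. Thus, under this assumption, no absorption technique within this class of translations makes either approach optimal.

In Section 6 we show that the hypotheses of this result are needed. A calculus that expands *first* and guesses *afterwards* can do better: after a suitable translation, every unsatisfiable $\mathcal{SHIQ}$ knowledge base has a singly exponential refutation in the unmodified calculus. If the translation may introduce a nominal and inverse-functional roles, then every derivation can be made deterministic and singly exponential.

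## 2. Preliminaries

We recall the parts of the calculus of Motik et al. (2009) that we need. We assume the usual DL semantics (Baader, Horrocks, Lutz, & Sattler, 2017).

**Clauses.** A *literal concept* $B$ is $\top$, an atomic concept $A$, or $\neg A$. We write $R$ for atomic roles and $S$ for possibly inverse roles, and we read $R^-(s,t)$ as $R(t,s)$. An *HT-clause* has the form $U_1\wedge\dots\wedge U_p\to V_1\vee\dots\vee V_q$, and it is *Horn* if $q\le1$.

A *nominal-free* HT-clause has a center variable $x$ and branch variables $y_i$.

- Its antecedent atoms have the form $A(x)$, $A(y_i)$, $R(x,x)$, $R(x,y_i)$, or $R(y_i,x)$, and each $y_i$ occurs in one of these role atoms.
- Its consequent atoms are role atoms of the same forms, $B(x)$, $B(y_i)$, ${\ge}h\,S.B(x)$, or equalities $y_i\approx y_j\,@^x_{\le h\,S.B}$. The annotation records the at-most restriction from which an equality stems.

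A nominal $\{o\}$ is expressed by an assertion $O_o(o)$ and a further variable $z$ guarded by $O_o(z)$. An *input* $\mathcal P=(\mathcal C,\mathcal A)$ consists of a set of HT-clauses and a nonempty ABox of assertions $B(a)$, $R(a,b)$, $a\approx b$, and $a\not\approx b$. Numbers in inputs are written in unary.

**Individuals.** The individuals of the input are *named*. They and the individuals introduced by the *NI*-rule are *roots*. Every other individual $s$ is *blockable*, and it is a *successor* of a unique *predecessor*, which we always denote by $s'$. *Descendant* is the transitive closure of successor.

To *merge* $s$ into $t$, one first *prunes* all assertions that mention a descendant of $s$, and then replaces $s$ with $t$. A named individual is merged only into a named one, a root only into a root, and no individual into its descendant. Removed individuals never return.

**Blocking.** The *label* of an individual is the set of its atomic concepts, and the label of an ordered pair is the set of its atomic roles. The calculus is parameterized by a strict order $\prec$ in which individuals precede their descendants. A blockable $s$ is *directly blocked* by an unblocked blockable $t\prec s$ if the labels of $s$, $s'$, $(s,s')$, and $(s',s)$ equal those of $t$, $t'$, $(t,t')$, and $(t',t)$. It is *indirectly blocked* if $s'$ is blocked in either way.

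Table 1: The Derivation Rules

| Rule | Premises | Result | Side conditions |
|---|---|---|---|
| *Hyp* | the antecedent of a clause, under a mapping $\sigma$ to individuals of the ABox | add $\sigma(V_j)$, with one child for each $j$; add $\bot$ if $q=0$ | no $\sigma(V_j)$ is present, and no value of $\sigma$ is indirectly blocked |
| $\ge$ | ${\ge}h\,S.B(s)$ | add $S(s,t_i)$, $B(t_i)$, and $t_i\not\approx t_j$ for $i\ne j$, where $t_1,\dots,t_h$ are fresh successors of $s$ | $s$ is unblocked, and these assertions are not yet present for individuals each of which is unblocked or a successor of $s$ |
| $\approx$ | $s\approx t$ with $s\ne t$ | merge one side into the other | neither side is indirectly blocked, and *NI* applies to no equality between them |
| $\bot$ | $s\not\approx s$, or $A(s)$ and $\neg A(s)$ | add $\bot$ | $s$ is not indirectly blocked |
| *NI* | $s\approx t\,@^u_{\le h\,S.B}$, where $u$ is a root, $s$ and $t$ are blockable (possibly equal), and $s'\neq u$ | merge $s$ into the root $u.\langle S,B,i\rangle$, or into the root that has replaced it, with one child for each $1\le i\le h$ | neither $s$ nor $t$ is indirectly blocked |

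**Derivations.** A *derivation* is a tree of ABoxes that starts with $\mathcal A$ and is built by the rules of Table 1. A node is a leaf exactly if it contains $\bot$ or no rule applies to it. A *refutation* is a finite derivation whose leaves all contain $\bot$. The *size* of a derivation is its number of nodes. On nominal-free inputs the *NI*-rule never applies (Motik et al., 2009, Section 5.3), so we omit the annotations there.

Our lower bounds hold for a more liberal notion.

**Definition 1** (Relaxed Refutation). *A* relaxed refutation *of a nominal-free input is a finite tree that starts with $\mathcal A$, is built by the first four rules of Table 1 without their side conditions, and contains $\bot$ exactly in its leaves.*

A refutation obtained with any blocking condition and any rule order is a relaxed refutation. Dependency-directed backtracking skips the remaining alternatives of an inference whose conclusion was not needed. Deleting the unneeded inferences from the explored tree again leaves a relaxed refutation.

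A *guess* of $A$ is an application of the *guess clause* $\top\to A(x)\vee\neg A(x)$.

**Definition 2** (Preprocessing). *Throughout the paper, $\mathcal L$ is any class of knowledge bases whose satisfiability problem is ExpTime-complete. A* preprocessing *is a polynomial-time function that maps each $\mathcal K\in\mathcal L$ to an equisatisfiable input. In this context,* exponential *means at most $2^{p(|\mathcal K|)}$ for a fixed polynomial $p$.*

For example, $\mathcal L$ can be $\mathcal{ALC}$, $\mathcal{SHIQ}$, or Horn-$\mathcal{SHIQ}$ (Krötzsch, Rudolph, & Hitzler, 2007).

**Lemma 1.** *The following claims hold for each derivation for an input $\mathcal P$.*

1. *A branch on which $M$ individuals occur has length $O(|\mathcal P|\cdot M^3)$.*
2. *If some leaf contains neither $\bot$ nor a blocked individual, then $\mathcal P$ is satisfiable.*

*Proof.* (Claim 1) An assertion disappears only together with one of its individuals. Hence each step either adds an assertion that has never occurred on the branch, or removes an individual for good. Counting annotations, there are $O(|\mathcal P|\cdot M^3)$ possible assertions.

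(Claim 2) Read the leaf as an interpretation, and interpret each merged named individual as the individual that replaced it. Since no rule applies, all equalities have identical sides, all other assertions are true, and all clauses are satisfied. □

We use two standard sets of Horn clauses. In both, $b$ and $c$ range over $\{0,1\}$. The set $\mathsf{Count}(n,R)$ increments an $n$-bit counter modulo $2^n$ along $R$. The concept $C_i^b$ says that bit $i$ has value $b$, and bit 1 is the least significant. The clauses are as follows, for $1\le i\le n$ and $1\le j<i$:

$$(1)\qquad\begin{aligned}C_1^1(x)\wedge\dots\wedge C_{i-1}^1(x)\wedge C_i^b(x)\wedge R(x,y)&\to C_i^{1-b}(y)\\ C_j^0(x)\wedge C_i^b(x)\wedge R(x,y)&\to C_i^b(y)\end{aligned}$$

The set $\mathsf{Tree}(m)$ consists of the assertion $T_0(a)$ and the following clauses, for $1\le i\le m$:

$$(2)\qquad\begin{gathered}T_{i-1}(x)\to{\ge}1\,U_b.T_i(x)\qquad T_{i-1}(x)\wedge U_b(x,y)\to B_i^b(y)\\ B_i^c(x)\wedge U_b(x,y)\to B_i^c(y)\end{gathered}$$

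It generates a *tree individual* for each binary word of length at most $m$. A Boolean circuit can then be evaluated on all words of length $m$. This takes two atomic concepts per gate, and one Horn clause, guarded by $T_m(x)$, per row of the gate's truth table.

**Lemma 2.** *Assume that an input contains $\mathsf{Tree}(m)$, that nothing else produces atoms involving $T_i$, $U_b$, or $B_i^b$, and that tree individuals take part in no merge. Then a branch has at most one tree individual per word. In a leaf without $\bot$, each tree individual is unblocked and carries all bits of its word.*

*Proof.* Each at-least assertion from (2) is expanded at most once, which gives the first claim. In a leaf without $\bot$, a tree individual that is not indirectly blocked carries all its bits, so its label determines its word. A topmost blocked tree individual would therefore coincide with its blocker, which is impossible. □

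## 3. Motivation and Overview

### 3.1 The Two Kinds of Branching

The example of Motik et al. generates a binary tree of exponential depth and propagates a concept $A$ upwards with the axiom $\exists L.A\sqcap\exists R.A\sqsubseteq A$. An individual obtains $A$ only after its subtree has been built, so blocking does not keep the tree small. Now let each leaf obtain $A$ only after a choice between two colors. The contradiction at the root then depends on doubly exponentially many choices, all combinations of which must be examined.

A better preprocessing might repair this particular example, so a general bound needs a different argument. The subtree below $s$ communicates with the rest of an ABox only through assertions about $s$ and $s'$. If few such assertions are added after $s$ has been expanded, then everything that the subtree contributes to a refutation is summarized by a short formula. We show that such summaries can be recomputed in polynomial space, although the refutation is exponential.

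This argument also suggests how to escape the bound: an expanded individual must be labeled in many different ways on different branches. We achieve this by first building one long path and then performing a binary search along it.

### 3.2 The Results at a Glance

Table 2: Worst-Case Size of Refutations

| Clauses given to the calculus | Size | Theorem |
|---|---|---|
| standard clausification of $\mathcal{ALC}$ | triply exponential for every rule order | 1 |
| the same, with guess clauses | at least doubly exponential | 1 |
| best preprocessing into nominal-free Horn clauses | exponential iff PSpace = ExpTime | 3 |
| a preprocessing into nominal-free clauses with disjunctions | exponential for a suitable rule order | 4 |
| a preprocessing into Horn clauses with one nominal | exponential for every rule order | 5 |

### 3.3 Related Work

Buchheit, Donini, and Schaerf (1993) obtain branches of exponential length by completing labels before expanding them. Donini and Massacci (2000) and Goré and Nguyen (2007) obtain exponential time by caching results across branches. Such caching goes beyond Definition 1, so our lower bounds do not apply to their algorithms.

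The closest earlier lower bounds are doubly exponential. One is the example of Motik et al., which we extend in Section 4. Another is the bound of Alrabbaa, Borgwardt, Koopmann, and Kovtunova (2022) on proofs over universal models of Horn-$\mathcal{ALC}$ ontologies. In propositional logic, restricting the atoms on which a tableau may branch is known to cost an exponential (Järvisalo, Junttila, & Niemelä, 2005). Theorem 1 combines these two effects.

Ruzzo (1980) related the tree size of alternating computations to space. For DLs, Alrabbaa, Baader, Borgwardt, Koopmann, and Kovtunova (2021) show that one can search in PSpace for proofs with polynomial-size lines and exponentially bounded tree size, and Alrabbaa et al. (2022) apply this technique to Horn ontologies. The space-saving recursion in Theorem 2 is of the same kind. These results do not cover hypertableau refutations, whose ABoxes can be exponential and whose assertions can be used many times. We bridge this gap using the standard extraction of interpolants from tableaux (Fitting, 1996).

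Section 6.1 uses type elimination (Pratt, 1979) and the halving argument of Savitch (1970). Shortening proofs by adding existential statements is reminiscent of function introduction (Baaz & Leitsch, 1992). Section 6.2 identifies individuals by means of a nominal and inverse-functional roles, following Tobies (2000).

## 4. A Lower Bound for the Standard Preprocessing

Let $n\ge1$ and $D=2^n-1$. The input $\mathcal P_n$ has the ABox $\{C_1^0(a),\dots,C_n^0(a),\neg A(a)\}$. Its clauses are $\mathsf{Count}(n,L)$, $\mathsf{Count}(n,R)$, and the following, where $1\le i\le n$ and $Z\in\{\mathit{Red},\mathit{Blue}\}$:

$$(3)\qquad C_i^0(x)\to{\ge}1\,L.\top(x)\qquad\qquad C_i^0(x)\to{\ge}1\,R.\top(x)$$

$$(4)\qquad\top\to\mathit{Red}(x)\vee\mathit{Blue}(x)$$

$$(5)\qquad C_1^1(x)\wedge\dots\wedge C_n^1(x)\wedge Z(x)\to A(x)$$

$$(6)\qquad L(x,y_1)\wedge A(y_1)\wedge R(x,y_2)\wedge A(y_2)\to A(x)$$

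This is the standard clausification of a normalized $\mathcal{ALC}$ knowledge base of size polynomial in $n$, whose only non-Horn axiom is $\top\sqsubseteq\mathit{Red}\sqcup\mathit{Blue}$. It is unsatisfiable: in a model, $a$ starts a binary tree of depth $D$ whose leaves satisfy $A$ by (4) and (5), so (6) implies $A(a)$.

We next define interpretations that only just fail to be models. Let $W=\{L,R\}^D$. For $w\in W$ and $\chi:W\to\{\mathit{Red},\mathit{Blue}\}$, the interpretation $I_{w,\chi}$ is as follows.

- The domain consists of the words over $\{L,R\}$ of length at most $D$. Each role appends its letter, and the counter value of a word is its length.
- Each $v\in W\setminus\{w\}$ has exactly the color $\chi(v)$, and $w$ has no color. All shorter words have exactly the color $\mathit{Red}$.
- The concept $A$ holds at the words that are not prefixes of $w$.

We interpret each individual as its *address*, which is the sequence of roles leading to it from $a$. Then $I_{w,\chi}$ satisfies the ABox and all Horn clauses of $\mathcal P_n$, and it violates (4) only at $w$.

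**Lemma 3.** *Let $\mu$ be a node in a relaxed refutation of $\mathcal P_n$ extended with guess clauses, and assume that each branch from $\mu$ contains at most $g$ guesses of $A$. Let $Y\subseteq W$, and let $\chi_0$ be a coloring of $W\setminus Y$. If $I_{w,\chi}$ satisfies the ABox at $\mu$ for all $w\in Y$ and all $\chi$ extending $\chi_0$, then the subtree at $\mu$ has at least $2^{|Y|/2^g}$ leaves.*

*Proof.* We use induction on the height of $\mu$. The claim is trivial if $Y=\emptyset$. Otherwise, the ABox at $\mu$ is satisfiable, so $\mu$ is not a leaf and the $\bot$-rule does not apply. We consider the inference at $\mu$.

(Horn clause or $\ge$-rule) The conclusions are true in all the given interpretations, so the child satisfies the assumption with the same $Y$ and $\chi_0$.

(Clause (4), or a guess of a color, at an address $v\in Y$) Each of the two alternatives is made true by one of the two colors of $v$. Both children thus satisfy the assumption for $Y\setminus\{v\}$ and a suitable extension of $\chi_0$. Together they have at least $2\cdot2^{(|Y|-1)/2^g}\ge2^{|Y|/2^g}$ leaves.

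(Clause (4), or a guess of a color, at any other address; or a guess of a counter concept) All the given interpretations satisfy one and the same alternative. Its child satisfies the assumption with the same $Y$ and $\chi_0$.

(Guess of $A$) Which alternative is true depends only on $w$. Hence one child satisfies the assumption for a subset of $Y$ of size at least $|Y|/2$, with $\chi_0$ extended arbitrarily and with $g-1$ in place of $g$. This gives the same bound. □

**Theorem 1.** *Consider a relaxed refutation of $\mathcal P_n$, possibly extended with guess clauses for its atomic concepts. If each branch contains at most $g$ guesses of $A$, then the number of leaves is at least*

$$2^{2^{\,2^n-1-g}}.$$

*Regardless of $g$, the number of nodes is at least $2^{2^n-1}$.*

*Proof.* For the first claim, apply Lemma 3 to the root with $Y=W$. For the second, fix $\chi$. For each $w\in W$, descend from the root through ABoxes that are true in $I_{w,\chi}$. The descent cannot reach a leaf, and it can get stuck only at an application of (4) to an individual with address $w$. Different words $w$ thus give different nodes. □

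For $g=0$, this is a triply exponential bound for the calculus itself. The bound remains triply exponential with as many as $2^{n-1}$ guesses of $A$ on each branch.

## 5. A Lower Bound for Arbitrary Preprocessing

In this section, $\mathcal P=(\mathcal C,\mathcal A)$ is a nominal-free input of size $n$, and $T$ is a relaxed refutation of $\mathcal P$. We delete the leaves of $T$ and regard an inference that derives $\bot$ as having no children. Thus, every node carries an inference.

### 5.1 Revisions

For a node $\mu$, let $H(\mu)$ be the set of assertions occurring at $\mu$ or above it, and let $\mathsf{new}(\mu)$ be the set of those that do not occur strictly above it. An assertion is *over* a set of individuals if it mentions no other individuals. The assertions $A(s)$ and $\neg A(s)$ are *complementary*, and so are $s\approx t$ and $s\not\approx t$.

**Definition 3** (Revision Number). *An* expansion *is a pair $e=(s,\nu)$, where $s$ is blockable and $\nu$ is a node at which the $\ge$-rule is applied to $s$ for the first time on its branch. A* revision *of $e$ is a node $\mu$ strictly below $\nu$ such that $\mathsf{new}(\mu)$ contains an assertion over $\{s',s\}$ that is not complementary to an assertion in $H(\nu)$. The* revision number *of $T$ is the largest number of revisions of an expansion, or 0 if there is no expansion.*

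Revisions are counted across all branches below $\nu$. Both approaches discussed by Motik et al. keep this number small.

First, there are only $O(n)$ assertions over two individuals. A refutation with $\ell$ branches therefore has revision number $O(n\ell)$. On Horn inputs, $\ell=1$.

Second, assume that each clause either has the form $A(x)\to{\ge}h\,S.B(x)$ or has only possibly negated atomic concepts in its consequent. Every $\mathcal{ALC}$ knowledge base can be brought into this form. Add all guess clauses, and consider a refutation that applies the $\bot$-rule first and the $\ge$-rule last. When $s$ is expanded, all atomic concepts are decided on $s$ and $s'$, and the resulting at-least assertions are present. A later new assertion over $\{s',s\}$ is thus complementary to an existing one and closes its branch at once. The revision number is 0.

### 5.2 Locality

For a blockable individual $s$, let $\mathsf{star}(s)$ consist of $s'$, $s$, and the successors of $s$. For a named individual $s$, let $\mathsf{star}(s)$ consist of all named individuals and the successors of $s$. Note that $t\in\mathsf{star}(s)$ if and only if $s\in\mathsf{star}(t)$.

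The *site* of an inference is $\sigma(x)$ for the *Hyp*-rule, and $s$ for the $\ge$- and $\bot$-rules. The site of a merge of $s$ into $t$ is $s'$ if $s$ is blockable, and $s$ otherwise. The premises of this merge are the assertions that mention $s$ and survive pruning, including $s\approx t$. Its conclusions are their rewritten forms.

**Lemma 4** (Locality). *The premises and conclusions of an inference with a blockable site $u$ are over $\mathsf{star}(u)$. Those of an inference with a named site are over the named individuals and their successors.*

*Proof.* We prove the claim by induction along a branch, together with two invariants:

1. If $R(s,t)$ is present, then $t\in\mathsf{star}(s)$.
2. The two sides of each equality and inequality lie in a common star.

Both hold for the input ABox.

(*Hyp*-, $\ge$-, and $\bot$-rules) In the *Hyp*-rule, each $\sigma(y_i)$ lies in $\mathsf{star}(\sigma(x))$ by Invariant 1. Everything else is immediate from the form of the conclusions.

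($\approx$-rule, blockable $s$ merged into $t$) The individual $s$ belongs only to the stars of $s'$, of $s$, and of the successors of $s$. An individual that shares a star with $s$ and is not a descendant of $s$ therefore lies in $\mathsf{star}(s')$. This applies to $t$ and to all individuals in the premises, which proves the claim and Invariant 2. A surviving role assertion links $s$ with itself or with $s'$. After the merge, it links $t$ with itself or with $s'$, so Invariant 1 is preserved.

($\approx$-rule, named $s$ merged into $t$) Here $t$ is named. An individual that shares a star with $s$ and is not a descendant of $s$ lies in the star of a named individual, and this star contains $t$. This proves the claim and Invariant 2. The surviving role assertions of $s$ involve only named individuals, so Invariant 1 is preserved. □

### 5.3 Interpolants

We treat each concept $E={\ge}h\,S.B$ in $\mathcal C$ as a unary predicate, and we introduce unary function symbols $f_{E,1},\dots,f_{E,h}$. The set $F$ of these symbols has at most $n$ elements, since numbers are in unary. Let $\Theta$ be the universal theory consisting of $\mathcal C$, the axioms stating that $\approx$ is an equivalence relation respected by all predicates, and the axioms

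$$(7)\qquad E(x)\to\bigwedge_i\big[S(x,f_{E,i}(x))\wedge B(f_{E,i}(x))\big]\wedge\bigwedge_{i\ne j}f_{E,i}(x)\not\approx f_{E,j}(x).$$

Here $\neg A$ and $\not\approx$ are read as negations, and $\top$ as true. Each model of $\mathcal P$ expands to a model of $\Theta\cup\mathcal A$. For a set of terms $X$, let $\Theta[X]$ be the set of instances of $\Theta$ in which all arguments of predicates belong to $X$.

**Definition 4** (Pair Formula). *A* pair formula *$\varphi(x,y)$ is a Boolean combination of atoms whose arguments are $x$ and $y$. It is* valid *if $\Theta\models\forall x,y:\varphi$. For a set $\Psi$ of pair formulas, we write*

- *$\Psi\vdash\varphi$ if $\varphi(x,y)$ follows propositionally from $\Theta[\{x,y\}\cup\{f(y)\mid f\in F\}]$ and the formulas $\psi(y,f(y))$, for $\psi\in\Psi$ and $f\in F$;*
- *$\Psi\vdash\Box$ if $\mathcal A$, $\Theta[X]$, and the formulas $\psi(a,f(a))$ are together propositionally unsatisfiable, where $a$ ranges over the named individuals and $X$ consists of all terms $a$ and $f(a)$.*

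If all formulas in $\Psi$ are valid, then $\Psi\vdash\varphi$ implies that $\varphi$ is valid, and $\Psi\vdash\Box$ implies that $\mathcal P$ is unsatisfiable. Both relations involve only polynomially many atoms.

We now associate a pair formula with each expansion $e=(s,\nu)$. An inference is *internal* to $e$ if its site is $s$ or a descendant of $s$. Let $H_e(\mu)$ and $\mathsf{new}_e(\mu)$ be the conjunctions of the assertions over $\{s',s\}$ in $H(\mu)$ and $\mathsf{new}(\mu)$, respectively. For $\mu$ at or below $\nu$, and with $\kappa$ ranging over the children of $\mu$, we define

$$(8)\qquad J_e(\mu)=\begin{cases}\bigvee_\kappa\big(\mathsf{new}_e(\kappa)\wedge J_e(\kappa)\big)&\text{if the inference at $\mu$ is internal to $e$,}\\ \bigwedge_\kappa\big(\mathsf{new}_e(\kappa)\to J_e(\kappa)\big)&\text{otherwise.}\end{cases}$$

The pair formula $\varphi_e$ is $H_e(\nu)\to J_e(\nu)$, with $s'$ replaced by $x$ and $s$ replaced by $y$.

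**Lemma 5.** *If $e$ has at most $r$ revisions, then $\varphi_e$ is propositionally equivalent to a formula with $O(n(r+1))$ symbols.*

*Proof.* In $J_e(\nu)$, replace with false each assertion that is complementary to one in $H(\nu)$. Because of the antecedent $H_e(\nu)$, this does not change the meaning of $\varphi_e$. Each remaining literal stems from $\mathsf{new}_e(\kappa)$ for a revision $\kappa$. Each $\kappa$ occurs once in the unfolding of (8) and contributes $O(n)$ literals, and so does $H_e(\nu)$. It remains to push negations inwards and eliminate the constants. □

An expansion $(t,\mu)$ is a *child* of $(s,\nu)$ if $t'=s$ and $\mu$ lies below $\nu$. It is *top-level* if $t'$ is named. Each expansion that is not top-level has exactly one parent, so the expansions form a forest. This forest has no more vertices than $T$ has nodes. A vertex can have very many children, since these may lie on different branches of $T$.

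**Lemma 6** (Interpolation). *For each expansion $e$, we have $\{\varphi_d\mid d\text{ is a child of }e\}\vdash\varphi_e$. Furthermore, $\{\varphi_d\mid d\text{ is top-level}\}\vdash\Box$.*

*Proof.* Let $e=(s,\nu)$, and assume that some truth assignment satisfies the premises in Definition 4 but falsifies $\varphi_e$. Read $s'$ as $x$ and $s$ as $y$. Read the $i$-th successor created by an application of the $\ge$-rule to $E(s)$ as $f_{E,i}(y)$. The assignment then evaluates all assertions over $\mathsf{star}(s)$.

We construct an infinite path in $T$ starting at $\nu$, which is a contradiction. A child $d$ of $e$ is *open* at $\mu$ if the node of $d$ is $\mu$ or lies above $\mu$. At each node $\mu$ of the path, the following properties will hold.

- (a) All assertions over $\mathsf{star}(s)$ in $H(\mu)$ are true.
- (b) $J_e(\mu)$ is false.
- (c) $J_d(\mu)$ is true for each open child $d$ of $e$.

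At $\nu$, the individual $s$ has never had a successor. Thus (a) and (b) just say that $\varphi_e$ is false, and (c) is vacuous.

Now assume that the properties hold at $\mu$. By (8), moving to *any* child $\kappa$ that satisfies (a) has two effects. It preserves (b) if the inference at $\mu$ is internal to $e$, and it preserves (c) for each open $d$ to which the inference is not internal. We denote this observation by (\*) and distinguish three cases.

(The inference is not internal to $e$.) By (b), some child $\kappa$ has $\mathsf{new}_e(\kappa)$ true and $J_e(\kappa)$ false. By Lemma 4, the inference mentions no successor of $s$, so (a) holds at $\kappa$. The inference is internal to no child of $e$, so (\*) gives (c).

(The inference is internal to an open child $d$.) There is only one such $d$; let $t$ be its individual. By (c), some child $\kappa$ has both $\mathsf{new}_d(\kappa)$ and $J_d(\kappa)$ true. By Lemma 4, the inference mentions no member of $\mathsf{star}(s)$ other than $s$ and $t$, so (a) holds at $\kappa$. Observation (\*) gives (b), and it gives (c) for the other open children.

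(Neither of the previous cases applies.) The site is then $s$, or a successor of $s$ that has not been expanded at or above $\mu$. By Lemma 4, the inference is over $\mathsf{star}(s)$, so its premises are true by (a). The inference is justified by the available instances of $\Theta$: a clause of $\mathcal C$, axiom (7) for $y$, or the equality axioms. In particular, it cannot derive $\bot$, and some child $\kappa$ has only true conclusions. This gives (a), and (\*) gives (b) and (c).

Finally, assume that a child $d$ of $e$ becomes open at $\kappa$. Then $H_d(\kappa)$ is true by (a). The corresponding instance of $\varphi_d$ is true by assumption, so $J_d(\kappa)$ is true. This completes the construction of the path.

For the second claim, we start at the root of $T$ and replace $\mathsf{star}(s)$ with the set of named individuals and their successors. Property (a) holds initially since the assignment satisfies $\mathcal A$. Property (c) now refers to the top-level expansions. Property (b) and the first case are dropped, and the site in the third case is a named individual or an unexpanded successor of one. The argument is otherwise unchanged. □

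### 5.4 The Space Bound

We can now search for refutations without ever storing one.

**Theorem 2.** *There is an algorithm that takes a nominal-free input $\mathcal P$ (with numbers in unary) and integers $r\ge0$ and $N\ge2$, runs in space $(|\mathcal P|+r)^{O(1)}\cdot\log N$, and*

- *rejects if $\mathcal P$ is satisfiable;*
- *accepts if $\mathcal P$ has a relaxed refutation of size at most $N$ and revision number at most $r$.*

*Proof.* Let $\Lambda$ be the set of pair formulas within the size bound of Lemma 5. We identify each $\varphi_e$ with an equivalent member of $\Lambda$. Let $\Psi_0=\emptyset$. Given $\Psi_j$, consider the graph on $\Lambda$ that has an edge from $\psi$ to $\varphi$ whenever $\Psi_j\cup\{\psi\}\vdash\varphi$. Let $\Psi_{j+1}$ be the set of formulas reachable in this graph from the formula true. By induction, $\Psi_j\subseteq\Psi_{j+1}$, and all these formulas are valid.

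The algorithm accepts if and only if $\Psi_k\vdash\Box$, where $k=\lfloor\log_2N\rfloor+1$. Hence it rejects all satisfiable inputs.

Assume that a refutation as in the theorem exists. We show that $\varphi_e\in\Psi_j$ whenever the subtree of $e$ in the forest of expansions has fewer than $2^j$ vertices. The proof is by induction on the size of this subtree. At most one child $d$ of $e$ has a subtree with $2^{j-1}$ or more vertices. The formulas of all other children are in $\Psi_{j-1}$, and $\varphi_d\in\Psi_j$. By Lemma 6, the graph defining $\Psi_j$ has an edge to $\varphi_e$ from $\varphi_d$, or from true if there is no such $d$. Consequently, $\Psi_k$ contains every $\varphi_e$, and the algorithm accepts by the second claim of Lemma 6.

It remains to bound the space. To test an edge of the graph for $\Psi_j$, we enumerate the truth assignments to the polynomially many atoms. For each assignment, we enumerate the instances of $\Theta$ and the formulas in $\Lambda$, and we test membership in $\Psi_j$ recursively. The final test $\Psi_k\vdash\Box$ is performed in the same way. Vertices are described by $(|\mathcal P|+r)^{O(1)}$ bits, so the reachability algorithm of Savitch (1970) uses $(|\mathcal P|+r)^{O(1)}$ space on each of the $k$ levels of the recursion. □

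Our main result follows.

**Theorem 3.** *The following statements are equivalent.*

1. *PSpace = ExpTime.*
2. *Some preprocessing for $\mathcal L$ produces nominal-free Horn inputs on which every derivation has exponential size, and is a refutation if and only if the input is unsatisfiable.*
3. *Some preprocessing for $\mathcal L$ produces nominal-free inputs that, when unsatisfiable, have relaxed refutations of exponential size and polynomial revision number.*

*Proof.* (2 ⇒ 3) A derivation for a nominal-free Horn input $\mathcal P$ has one branch, so its revision number is $O(|\mathcal P|)$.

(3 ⇒ 1) The preprocessing, followed by the algorithm of Theorem 2, decides an ExpTime-complete problem in polynomial space.

(1 ⇒ 2) If PSpace = ExpTime, then each $\mathcal K\in\mathcal L$ can be translated in polynomial time into a quantified Boolean formula $Q_1p_1\dots Q_mp_m\,\phi$ that is true if and only if $\mathcal K$ is unsatisfiable. We take $\mathsf{Tree}(m)$ and clauses that derive a concept $V$ at the words satisfying $\phi$. For each $i$, we add Horn clauses that derive $V$ at a member of $T_{i-1}$ from $V$ at either successor if $Q_i=\exists$, and from $V$ at both successors if $Q_i=\forall$. Finally, we add $T_0(x)\wedge V(x)\to\bot$.

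This input is unsatisfiable exactly if the formula is true. By Lemma 2, a derivation has fewer than $2^{m+1}$ individuals, and none of them is blocked in a leaf without $\bot$. Statement 2 follows from Lemma 1 and the soundness of the rules. □

## 6. Singly Exponential Derivations

We now drop each of the two restrictions in "nominal-free Horn." Neither construction relies on a complexity assumption.

### 6.1 Expanding Before Guessing

By the structural transformation, $\mathcal{ALC}$ satisfiability remains ExpTime-complete for knowledge bases $\mathcal K$ of the following form. The atomic concepts are $A_1,\dots,A_m$, and the ABox is $\{A_1(a)\}$. Each axiom is a propositional clause over these concepts or has the form $A_p\sqsubseteq\exists R.A_{p'}$ or $A_u\sqsubseteq\forall R.A_{u'}$. Satisfiability in $\mathcal L$ reduces to this case. We number the existential axioms $1,\dots,q$, and we may assume that $q\ge1$.

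A *type* is a set of atomic concepts, which we identify with a vector of $m$ bits. It is *admissible* if it satisfies the propositional axioms. Let the $k$-th existential axiom be $A_p\sqsubseteq\exists R.A_{p'}$. We write $\tau\to_k\tau'$ if either $A_p\notin\tau$, or $\tau'$ contains $A_{p'}$ as well as $A_{u'}$ for each axiom $A_u\sqsubseteq\forall R.A_{u'}$ with $A_u\in\tau$.

*Type elimination* starts with the admissible types. It repeatedly removes one type $\tau$ for which, for some index $k(\tau)$, no remaining type $\tau'$ satisfies $\tau\to_{k(\tau)}\tau'$. The *rank* of a removed type is its position in the order of removal. The surviving types satisfy all axioms when connected by all edges that respect the universal restrictions, and no type realized in a model is ever removed. Hence $\mathcal K$ is satisfiable if and only if a type containing $A_1$ survives.

An ordinary refutation follows different existential axioms for different types, and so it builds a large tree. Our translation lets a single path serve all types. A counter schedules one type at each position. An element of the scheduled type moves on to a witness, and any other element waits by passing its type to its successor.

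The input $\mathcal P_{\mathcal K}$ uses roles $N_1,\dots,N_q$ and concepts $X_j^b$, which say that bit $j$ of the type is $b$. Its ABox is $\{X_1^1(a),C_1^0(a),\dots,C_{2m}^0(a)\}$. It contains the sets $\mathsf{Count}(2m,N_k)$ and the following clauses, for $1\le j\le m$, $1\le k\le q$, and $b\in\{0,1\}$:

$$(9)\qquad\top\to{\ge}1\,N_k.\top(x)$$

$$(10)\qquad\top\to X_j^0(x)\vee X_j^1(x)\qquad\qquad X_j^0(x)\wedge X_j^1(x)\to\bot$$

$$(11)\qquad X_j^b(x)\wedge C_j^b(x)\to E_j(x)\qquad\qquad X_j^b(x)\wedge C_j^{1-b}(x)\to\mathit{Wait}(x)$$

$$(12)\qquad\mathit{Wait}(x)\wedge X_j^b(x)\wedge N_k(x,y)\wedge X_j^{1-b}(y)\to\bot$$

Let $\mathit{Move}(x)$ abbreviate $E_1(x)\wedge\dots\wedge E_m(x)$. For the $k$-th existential axiom $A_p\sqsubseteq\exists R.A_{p'}$ we add (13), and for each axiom $A_u\sqsubseteq\forall R.A_{u'}$ with the same role we add (14):

$$(13)\qquad\mathit{Move}(x)\wedge X_p^1(x)\wedge N_k(x,y)\wedge X_{p'}^0(y)\to\bot$$

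$$(14)\qquad\mathit{Move}(x)\wedge X_p^1(x)\wedge X_u^1(x)\wedge N_k(x,y)\wedge X_{u'}^0(y)\to\bot$$

Finally, for each propositional axiom we add a clause that derives $\bot$ from the atoms $X_j^b(x)$ falsifying its literals. The construction takes polynomial time.

Let $M=4^m$, and let $\theta_i$ be the type given by the $m$ least significant bits of the number $i$.

**Lemma 7.** *If $\mathcal K$ is unsatisfiable, then, for every order $\prec$, the input $\mathcal P_{\mathcal K}$ has a refutation with $4^m+1$ individuals, at most $2^{2m^2+2m}$ branches, and size $2^{O(m^2)}$.*

*Proof.* Let $k_i=k(\theta_i)$ if $\theta_i$ is a removed type, and let $k_i=1$ otherwise.

The refutation first builds a path $s_0=a,s_1,\dots,s_M$ without branching. At $s_i$, it applies (9) for $N_{k_i}$ only, creates $s_{i+1}$, and derives the counter value of $s_{i+1}$. The blockable individuals $s_1,\dots,s_M$ have distinct counter values modulo $M$, so none of them is ever blocked.

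Call a pair $(\tau,\tau')$ of admissible types a *step at $i$* if either $\tau\ne\theta_i$ and $\tau'=\tau$, or $\tau=\theta_i$ and $\tau\to_{k_i}\tau'$. A *run* from position $i$ to position $j$ is a sequence of types $\tau_i,\dots,\tau_j$ in which each $(\tau_l,\tau_{l+1})$ is a step at $l$.

We claim that no run from $0$ to $M$ starts with a type containing $A_1$. Such a type is admissible and, since $\mathcal K$ is unsatisfiable, removed. A step at $i$ from a removed type $\tau$ keeps $\tau$ if $\tau\neq\theta_i$, and it leads to a removed type of smaller rank if $\tau=\theta_i$. Every type is scheduled in each block of $2^m$ consecutive steps, so the rank decreases in each block. There are $2^m$ blocks, but all ranks lie between $1$ and $2^m$. This proves the claim.

The refutation now branches on (10) to fix the types of $s_0$ and $s_M$. On each branch, it then maintains positions $i<j$ with the following properties:

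- the types of $s_i$ and $s_j$ are fixed, and no run from $i$ to $j$ connects them;
- no individual strictly between $s_i$ and $s_j$ has any type bits.

By the claim, these properties hold initially for $i=0$ and $j=M$. If $j-i>1$, the refutation fixes the type of $s_{(i+j)/2}$ by $m$ applications of (10). In each resulting branch, one of the two halves has no connecting run, since two such runs could be concatenated. The branch continues with that half.

After $2m$ halvings we have $j=i+1$, and the two types do not form a step at $i$. If one of them is not admissible, the clause for a propositional axiom derives $\bot$. Otherwise, (11)–(14) derive $\bot$ in at most $m+1$ inferences.

All these inferences satisfy their side conditions. Building the path takes $O(m4^m)$ inferences. Afterwards, each branch has at most $2m+2m^2$ binary choices and at most $m+1$ further inferences. □

**Lemma 8.** *If $\mathcal K$ is satisfiable, then so is $\mathcal P_{\mathcal K}$. Moreover, if $\prec$ is the breadth-first order, then some derivation for $\mathcal P_{\mathcal K}$ has a leaf without $\bot$ at exponential depth.*

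*Proof.* Take as the domain all pairs $(\tau,i)$ of a surviving type and a counter value. The only $N_k$-successor of $(\tau,i)$ is $(\tau',(i+1)\bmod M)$. Here $\tau'=\tau$ if $\tau\ne\theta_i$, and otherwise $\tau'$ is a fixed surviving type with $\tau\to_k\tau'$. Interpret $E_j$ and $\mathit{Wait}$ minimally according to (11), and interpret $a$ as $(\tau,0)$ for a surviving type $\tau$ containing $A_1$. This is a model of $\mathcal P_{\mathcal K}$.

Now expand the unblocked individuals in breadth-first order. Immediately after creating an individual, derive all its assertions, choosing the disjuncts of (10) according to the model. Labels do not change afterwards, so an expanded individual never becomes blocked. The four blocking labels of an individual are determined by its incoming role and by the element that interprets its predecessor. Hence at most $q\cdot8^m$ blockable individuals are expanded, and Lemma 1 bounds the length of the branch. □

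The refutation in Lemma 7 uses only the *Hyp*- and $\ge$-rules, which are sound. The two lemmas thus show that $\mathcal K$ and $\mathcal P_{\mathcal K}$ are equisatisfiable, and we obtain the following result.

**Theorem 4.** *Some preprocessing for $\mathcal L$ produces nominal-free and equality-free inputs with the following properties. Each unsatisfiable one has a refutation of exponential size for every order $\prec$. For the breadth-first order, each satisfiable one has a derivation with a leaf without $\bot$ at exponential depth.*

### 6.2 Sharing Through a Nominal

Exponential time coincides with alternating polynomial space (Chandra, Kozen, & Stockmeyer, 1981). Unsatisfiability in $\mathcal L$ therefore reduces to the following problem. We are given circuits that compute functions $g_1,g_2:\{0,1\}^m\to\{0,1\}^m$ and classify each word $c$ as *Yes*, *Or*, or *And*. Let $\mathit{Acc}$ be the least set containing

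- each *Yes* word,
- each *Or* word $c$ with $g_1(c)\in\mathit{Acc}$ or $g_2(c)\in\mathit{Acc}$, and
- each *And* word $c$ with $g_1(c)\in\mathit{Acc}$ and $g_2(c)\in\mathit{Acc}$.

The question is whether $0^m\in\mathit{Acc}$. We let $g_0$ be the identity.

The input $\mathcal Q$ contains $\mathsf{Tree}(m)$, the assertion $O_o(o)$, and clauses that evaluate the circuits. At a word $c$, these clauses derive the class of $c$, and they derive $G_{k,j}^b$ if bit $j$ of $g_k(c)$ is $b$. The remaining clauses are as follows, for $k\in\{0,1,2\}$, $i\in\{1,2\}$, $b,d\in\{0,1\}$, $1\le j\le m$, and $j<l\le m$:

$$(15)\qquad T_m(x)\to{\ge}1\,S_k.W_0(x)\qquad\qquad G_{k,j}^b(x)\wedge S_k(x,y)\to D_j^b(y)$$

$$(16)\qquad\begin{aligned}W_{j-1}(x)\wedge D_j^b(x)&\to{\ge}1\,K_b.W_j(x)\\ W_{j-1}(x)\wedge D_l^d(x)\wedge K_b(x,y)&\to D_l^d(y)\end{aligned}$$

$$(17)\qquad W_m(x)\wedge O_o(z)\to x\approx z$$

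$$(18)\qquad K_b(y_1,x)\wedge K_b(y_2,x)\to y_1\approx y_2\,@^x_{\le1\,K_b^-.\top}$$

$$(19)\qquad\begin{aligned}\mathit{Yes}(x)\wedge S_0(x,y)&\to V(y)\\ \mathit{Or}(x)\wedge S_i(x,y_1)\wedge V(y_1)\wedge S_0(x,y)&\to V(y)\\ \mathit{And}(x)\wedge S_1(x,y_1)\wedge V(y_1)\wedge S_2(x,y_2)\wedge V(y_2)\wedge S_0(x,y)&\to V(y)\end{aligned}$$

$$(20)\qquad W_0(x)\wedge D_1^0(x)\wedge\dots\wedge D_m^0(x)\wedge V(x)\to\bot$$

The *intended interpretation* $I$ consists of the tree of words, on which the circuits are evaluated correctly, and of a disjoint set of *keys* $\langle c_{j+1}\dots c_m\rangle$ for $0\le j\le m$. Such a key belongs to $W_j$, and to $D_l^{c_l}$ for each $l>j$. The empty key interprets $o$. The role $S_k$ leads from $c$ to $\langle g_k(c)\rangle$, and $K_b$ leads from $\langle bw\rangle$ to $\langle w\rangle$. The concept $V$ holds at the keys $\langle c\rangle$ with $c\in\mathit{Acc}$. Then $I$ satisfies all of $\mathcal Q$ except possibly (20).

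**Lemma 9.** *The input $\mathcal Q$ is unsatisfiable if and only if $0^m\in\mathit{Acc}$.*

*Proof.* If $0^m\notin\mathit{Acc}$, then $I$ is a model. Conversely, consider any model. By (18), for each $c\in\{0,1\}^m$, at most one element $e_c$ has a path to $o$ labeled $K_{c_1},\dots,K_{c_m}$. By (2) and (15)–(17), for each $c$ there is an element that has the class of $c$ and an $S_k$-edge to $e_{g_k(c)}$ for each $k$. In particular, $e_c$ exists and satisfies $W_0$ and all $D_j^{c_j}$. By induction using (19), $e_c$ satisfies $V$ for each $c\in\mathit{Acc}$. Hence (20) implies $0^m\notin\mathit{Acc}$. □

**Lemma 10.** *The following properties hold throughout each derivation for $\mathcal Q$.*

1. *The individuals can be mapped into $I$ so that all assertions other than $\bot$ are true and merged individuals have the same image.*
2. *The $\ge$-rule is applied at most once to each assertion, and never to a root other than $a$.*
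3. *Each merge has a root as its target and prunes nothing.*

*Proof.* We use simultaneous induction. Individuals mapped to keys are called *key individuals*. By Property 1, only they occur in equalities. As long as Property 3 holds, assertions are rewritten but never lost, which has three consequences.

- (i) Each key individual carries its concept $W_j$.
- (ii) An equality $s\approx t\,@^u_{\le1\,K_b^-.\top}$ is accompanied by $K_b(s,u)$ and $K_b(t,u)$.
- (iii) The only edge entering a blockable individual comes from its predecessor, and each edge leaving it stems from an application of the $\ge$-rule to it.

(Property 1) Map each new successor to the unique witness in $I$. Map $u.\langle K_b^-,\top,1\rangle$ to the unique element with a $K_b$-edge to the image of $u$. By (ii), the *NI*-rule merges individuals with the same image. So does the $\approx$-rule, since equalities are true in $I$. The *Hyp*-rule preserves the property because $I$ satisfies all clauses with a nonempty consequent.

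(Property 2) A witness created by the $\ge$-rule either remains a successor or is replaced with a root, and roots are never blocked. Hence the rule is not applied to the same assertion again. By (i) and (ii), a root introduced by the *NI*-rule inherits a $K_b$-edge to a root that carries the appropriate concept $W_j$. This satisfies the only at-least concept of $\mathcal Q$ that is true of its image. No such concept is true of $o$.

(Property 3) An equality from (17) merges a member of $W_m$, which has no successors, into $o$. Now consider an equality $s\approx t$ annotated with $u$. If $u$ is blockable, then $s=t=u'$ by (ii) and (iii), so no rule applies to the equality. If $u$ is a root, then it has no successors by Property 2. Hence the *NI*-rule takes precedence if $s$ and $t$ are both blockable, and otherwise the $\approx$-rule merges into a root.

It remains to see that the merged individual, say $s$, has no successor in the ABox. If $s$ is a root, this follows from Property 2. If $s$ is blockable, then the $\ge$-rule has been applied to it only once, by Properties 1 and 2. By (iii), that application created the edge that is now $K_b(s,u)$. Since $u$ is a root, the successor has already been merged away. □

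**Lemma 11.** *In a derivation for $\mathcal Q$, a leaf without $\bot$ contains no blocked individual.*

*Proof.* The tree individuals are unblocked by Lemma 2. Assume that there is an unblocked blockable key individual, and choose one, $s$, in $W_j$ with $j$ maximal. If $j=m$, then the *Hyp*-rule for (17) or the $\approx$-rule applies to $s$. Thus $j<m$.

By Lemma 10, $s$ is a descendant of $a$, and all its ancestors are present. They are unblocked, so $s$ has received all its bits from them. By (16), some individual $u$ satisfies $K_b(s,u)$ and $W_{j+1}(u)$. If $u$ were blockable, it would be a successor of $s$, and either $u$ or its blocker would contradict the choice of $s$. Hence $u$ is a root. Clause (18) with $y_1=y_2=s$ then yields an equality $s\approx s$ annotated with $u$, to which the *NI*-rule applies. This is a contradiction.

No key individual can therefore have a blocker. Thus no individual is directly blocked, and hence none is indirectly blocked. □

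**Theorem 5.** *Some preprocessing for $\mathcal L$ produces Horn inputs, with one nominal and two inverse-functional roles, that have the following property. For every order $\prec$ and every rule order, the derivation is a single branch of exponential length, and it is a refutation if and only if the input is unsatisfiable.*

*Proof.* By Lemma 9, the construction of $\mathcal Q$ is a preprocessing. All clauses are Horn and all annotations have $h=1$, so no rule branches. By Lemma 10, a derivation creates at most $2^{m+1}+3(m+1)2^m$ blockable individuals. Each new root replaces one of these, so Claim 1 of Lemma 1 gives the bound on the length.

If $\mathcal Q$ is satisfiable, then $I$ is a model of $\mathcal Q$, and Property 1 of Lemma 10 shows that $\bot$ is never derived. If $\bot$ is never derived, then $\mathcal Q$ is satisfiable by Lemma 11 and Claim 2 of Lemma 1. □

## 7. Discussion

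### 7.1 Tightness of the Triply Exponential Bound

For inputs without equalities, pairwise blocking bounds the depth of individuals exponentially, and each individual has at most $|\mathcal P|$ successors. By Lemma 1, branches have at most doubly exponential length, so derivations have at most triply exponential size. Theorem 1 thus determines the worst case for $\mathcal{ALC}$ up to a polynomial in the top exponent.

The dependence on $g$ is also nearly exact. To derive $A$ at an individual, one can guess $A$ at its left successor. If the guess is negative, deriving $A$ at the left successor closes the branch. If it is positive, it suffices to derive $A$ at the right successor. After $g\le D$ such guesses, only $2^{D-g}$ individuals need a color. This gives a relaxed refutation with $2^g\cdot2^{2^{D-g}}$ leaves, which is within a factor of $2^g$ of Theorem 1. Motik et al. suggested guessing concepts as a way of keeping models small. On $\mathcal P_n$, guessing also saves an exponential in the number of *branches*.

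### 7.2 The Scope of the Results

Theorems 2 and 3 concern refutations, so they do not exclude a preprocessing that is efficient only on satisfiable knowledge bases. None of our lower bounds covers calculi that reuse learned clauses or unsatisfiable labels across branches.

Theorems 4 and 5 delimit the lower bound, and we do not propose their translations for practical use. In particular, the choices in Theorem 4 are read off from type elimination. They can be computed in exponential time, but we do not claim that the usual heuristics would find them. We leave open whether a nominal-free preprocessing with disjunctions can make refutations exponential for *every* rule order.

## 8. Conclusion

Under its standard preprocessing, the hypertableau calculus needs triply exponential refutations already for $\mathcal{ALC}$, and neither blocking nor rule ordering can change this. On nominal-free clauses with numbers in unary, preprocessing can reconcile determinism with singly exponential derivations exactly if PSpace = ExpTime. Settling all assertions before expansion meets the same barrier. The barrier can be avoided by guessing after expansion, with a suitable rule order, or by letting the *NI*-rule share individuals between different parts of a model.
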